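# Fitting Many Factors Costs One Logarithm: The Approximability of Maximum-Likelihood Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis models a covariance matrix as a diagonal matrix plus a matrix of rank $k$. Its likelihood is not concave, and standard solvers guarantee only stationary points. We ask how much of the optimal log-likelihood gain over the independence model can be found in polynomial time when $k$ is part of the input. The answer depends on the smallest eigenvalue $\nu$ of the sample correlation matrix. We prove that greedy conditioning followed by principal component analysis (PCA) has approximation ratio at most $\log(1/\nu)+19$, in every dimension and for every $k$. Under the Small-Set Expansion Hypothesis, every ratio below $\log(1/\nu)/(1-\nu)$ is NP-hard. When the leading eigenvalues are large, PCA alone approaches this threshold. In that regime the hypothesis cannot be avoided: an efficient estimate of the gain can beat the threshold if and only if small-set expansion has an efficient algorithm.

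## 1 INTRODUCTION

Factor analysis explains the correlations among $p$ observed variables with $k$ Gaussian latent variables and independent noise. It is usually fit by maximum likelihood (Lawley, 1940; Jöreskog, 1967; Rubin and Thayer, 1982). If all noise variances are constrained to be equal, PCA gives the optimum (Tipping and Bishop, 1999).

With a separate noise variance for each variable, much less is known. Khamaru and Mazumder (2019) point out how poorly the computational properties of this problem are understood, and give algorithms that reach stationary points. Tunçel et al. (2023) show that finding an exact low-rank plus diagonal decomposition is NP-hard when the rank is unrestricted. Neither result says how good a likelihood an efficient algorithm can guarantee, or whether it can guarantee more than PCA does.

In this paper, we answer these questions for an unrestricted number of factors. We first bound the optimal gain by two simple statistics of the correlation matrix (Sec. 3). The bound yields an algorithm with ratio $\log(1/\nu)+19$ (Sec. 4.1). For strong factors, PCA has limiting ratio at most $\log(1/\nu)/(1-\nu)$ (Sec. 4.2). We then show that improving this last ratio is equivalent to solving small-set expansion (Sec. 5). Under the Small-Set Expansion Hypothesis, the best ratio is thus determined up to an additive constant in general, and exactly in the limit of strong factors.

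## 2 BACKGROUND

The input is a positive definite $p\times p$ sample covariance matrix $S$ and an integer $1\le k<p$. The problem is invariant to rescaling the variables, so we take $S_{ii}=1$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_p\ge\nu$, where $\nu\in(0,1)$. We write
$$
\ell=\log\frac1\nu,\qquad \alpha(\nu)=\frac{\ell}{1-\nu},\qquad \varphi(x)=-\log(1-x),\qquad \psi(x)=x-1-\log x .
$$
Norms are Euclidean or Frobenius, and $\circ$ is the entrywise product.

**Gain.** A $k$-factor model is a matrix $\Sigma=D+VV^\top\succ0$ with $D\succeq0$ diagonal and $V\in\mathbb R^{p\times k}$. The best model without factors is $\Sigma=I$. Twice the improvement in log-likelihood per observation is
$$
g(\Sigma)=p-\log\det\Sigma-\operatorname{tr}(S\Sigma^{-1}).
$$
Let $G_k(S)$ be the supremum of $g$ over $k$-factor models. Unlike the raw log-likelihood, the gain is nonnegative and independent of units. Srebro (2001) measures approximation in the same way for Markov networks.

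An algorithm *$c$-approximates* $G_k$ if it outputs a number in $[G_k/c,\,G_k]$. The algorithms in Sec. 4 also output a model with that gain.

**Total Correlation.** For $C\succ0$, let $\mathrm{TC}(C)=\sum_i\log C_{ii}-\log\det C$. This quantity is invariant to rescaling the variables. Let $\Delta(C\|\Sigma)$ be twice the KL divergence from $\mathcal N(0,C)$ to $\mathcal N(0,\Sigma)$. Then
$$
\mathrm{TC}(C)=\Delta(C\|\operatorname{diag}C),\qquad g(\Sigma)=\mathrm{TC}(S)-\Delta(S\|\Sigma).
$$
The following reformulation goes back to Howe (1955).

**Lemma 1 (The gain is explained total correlation).** *Let $X$ be any matrix with $X^\top X=S$, and let $s_i$ be its columns. Call a symmetric matrix $M$ feasible if $0\preceq M\prec I$ and $\operatorname{rank}M\le k$. Put*
$$
x_i=s_i^\top Ms_i,\qquad F(M)=\sum_i\varphi(x_i)+\log\det(I-M).
$$
*Then*
$$
G_k(S)=\sup_K\,[\mathrm{TC}(S)-\mathrm{TC}(S-K)]=\sup_{M\text{ feasible}}F(M),
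$$
*where $K$ ranges over $0\preceq K\prec S$ with rank at most $k$. For square $X$, the map $K=X^\top MX$ is a bijection that preserves the objective.*

*Proof.* See App. A.1.

**PCA.** Let $q_j$ be orthonormal eigenvectors of $S$. By PCA we mean the model $I+\sum_{j\le k}(\lambda_j-1)_+q_jq_j^\top$. Its gain is
$$
P_k(S)=\sum_{j\le k}\psi(\max\{\lambda_j,1\}).
$$
We will also apply $G_k$ and $P_k$ to matrices of dimension at most $k$. Sums over eigenvalues then stop at the dimension.

**Pivoting.** To *pivot* on variable $i$ is to use that variable as a factor. Let $S^{(i)}$ be the correlation matrix of the other variables conditional on variable $i$, and put $H^{(i)}=\sum_{j\ne i}\varphi(S_{ij}^2)$.

**Lemma 2 (Pivoting splits the gain).**

- *(a) $\lambda_{\min}(S^{(i)})\ge\lambda_{\min}(S)$.*
- *(b) An $m$-factor model for $S^{(i)}$ with gain $g$ yields an $(m+1)$-factor model for $S$ with gain $H^{(i)}+g$.*
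- *(c) $G_k(S)\le H^{(i)}+G_k(S^{(i)})$.*

*Proof.* See App. A.2.

Harvey et al. (2026, Sec. 4.2) keep a block of variables exact and factorize the others conditionally, and analyze this family for the reverse KL divergence by the chain rule. Part (b) is the same decomposition for the forward divergence.

**Small-Set Expansion.** Consider a $d$-regular multigraph on $n$ vertices, with loops allowed, given by adjacency lists. Let $W$ be its symmetric random-walk matrix, and put $W(T,T')=\sum_{u\in T,\,v\in T'}W_{uv}$. Given the graph and an integer $s\le n$, the problem $\mathrm{SSE}(\eta)$, for $0<\eta<1/2$, is to distinguish two cases:

- **Yes:** some set $T$ of size $s$ has $W(T,T)\ge(1-\eta)s$.
- **No:** every set $T$ of size $s$ has $W(T,T)\le\eta s$.

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) states that $\mathrm{SSE}(\eta)$ is NP-hard for every $\eta$, even when $s/n$ is a constant depending on $\eta$. We need only the weaker version in which $s$ is part of the input.

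## 3 BOUNDING THE GAIN WITH TWO STATISTICS

Define
$$
r(S)=\max_i\sum_{j\ne i}S_{ij}^2 .
$$
One pivot can gain at least $r(S)$, since $\varphi(x)\ge x$. PCA gains $P_k(S)$. These two quantities control the gain of every $k$-factor model.

**Theorem 3 (Row norms and leading eigenvalues bound the gain).** *For every $k\ge1$,*
$$
G_k(S)\le(\ell+9)\,k\,r(S)+9P_k(S).
$$

*Proof Sketch.* Expand $F(M)=\sum_{n\ge1}\frac1n\left(\sum_ix_i^n-\operatorname{tr}M^n\right)$. Each term compares the diagonal of $X^\top MX$ with the spectrum of $M$. Jensen's inequality gives $\sum_ix_i^n\le(1+r)\operatorname{tr}M^n$ for $n\ge2$. The slack at $n=2$ controls the off-diagonal part of $M$, which in turn controls the term $n=1$. Finally, adding noise to at most $2k$ variables keeps every $x_i$ below $1-\nu/3$, at a cost of $kr$. The series then contributes one logarithm. See App. A.3.

## 4 APPROXIMATING THE GAIN

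### 4.1 Arbitrary Instances

Our algorithm has three steps.

1. Set $S_0=S$ and $H_0=0$.
2. For $t=0,\dots,k-1$, pivot $S_t$ on a variable attaining $r(S_t)$. Call the resulting matrix $S_{t+1}$, and add the pivot's gain to $H_t$ to get $H_{t+1}$.
3. For each $t=0,\dots,k$, combine the first $t$ pivots with $(k-t)$-factor PCA on $S_t$. Return the best of these models.

By Lemma 2(b), the output is a $k$-factor model with gain
$$
A=\max_{0\le t\le k}\,[H_t+P_{k-t}(S_t)].
$$
The cost is dominated by $k+1$ eigendecompositions, and the algorithm does not use $\nu$. We describe it in exact arithmetic. For rational $S\neq I$, both $\lambda_p$ and $A$ are at least $2^{-\mathrm{poly}}$ in the input length, so polynomially many bits of precision suffice.

**Theorem 4 (Pivoting and PCA lose one logarithm).** *For every $S$ and $k$, we have $G_k(S)\le(\ell+19)A$.*

*Proof.* Let $t$ be the largest index in $\{0,\dots,k-1\}$ with $H_t\ge tA/k$. Then $H_{t+1}\le(t+1)A/k$, either by maximality or because $H_k\le A$. Hence
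$$
k\,r(S_t)\le k(H_{t+1}-H_t)\le A.
$$
The terms of $P_k$ are nonincreasing, so
$$
P_k(S_t)\le\frac{k}{k-t}P_{k-t}(S_t)\le\frac{k}{k-t}(A-H_t)\le A.
$$
Lemma 2(a,c) and Thm. 3 now give
$$
G_k(S)\le H_t+G_k(S_t)\le A+(\ell+9)A+9A.\qquad\blacksquare
$$

### 4.2 Strong Factors

Define the *strength* of an instance as $\sigma=(\lambda_1+\dots+\lambda_k)/k$. It is large when the leading factors each load on many variables. In that case the problem reduces to choosing a subspace.

Write $S=\nu I+(1-\nu)R$. The matrix $R$ is positive semidefinite with unit diagonal, so it is the Gram matrix of unit vectors $u_1,\dots,u_p$. Let $L$ be the sum of its $k$ largest eigenvalues. Then $L\ge k$ and $(1-\nu)L\le k\sigma\le L$. Define
$$
\mathcal F=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le k\},\qquad z_i=u_i^\top Mu_i,
$$
$$
f(z)=\varphi((1-\nu)z),\qquad \Phi=\max_{M\in\mathcal F}\sum_if(z_i).
$$
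The value $\Phi$ depends only on $R$, because $M$ can be compressed to the span of the $u_i$. By Ky Fan's principle, $\max_{\mathcal F}\sum_iz_i=L$.

The power series of $f$ has nonnegative coefficients that sum to $\ell$. The first two are $1-\nu$ and $a=(1-\nu)^2/2$. For $z\in[0,1]$ it follows that
$$
(1-\nu)z+az^2\le f(z)\le\min\{(1-\nu)z+\ell z^2,\ \ \ell z-az(1-z)\}.\tag{1}
$$
In particular, $(1-\nu)L\le\Phi\le\ell L$.

**Theorem 5 (Strong factors reduce to a subspace problem).**
$$
|G_k(S)-\Phi|\le\frac4\nu\sqrt{kL}\le\frac{4L}{\nu\sqrt\sigma}.
$$

*Proof.* See App. A.4.

**Corollary 6 (PCA has limiting ratio at most $\alpha(\nu)$).** *If $\sqrt\sigma>2/(1-\nu)$, then*
$$
\frac{G_k(S)}{P_k(S)}\le\frac{\ell+4/(\nu\sqrt\sigma)}{1-\nu-2/\sqrt\sigma}.
$$

*Proof.* For $\lambda\ge0$ we have $\psi(\max\{\lambda,1\})\ge\lambda-2\sqrt\lambda$. Therefore
$$
P_k\ge k\sigma-2k\sqrt\sigma\ge(1-\nu-2/\sqrt\sigma)L.
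$$
Combine this with Thm. 5 and $\Phi\le\ell L$. $\blacksquare$

## 5 RULING OUT BETTER RATIOS

Throughout this section, $\nu\in(0,1)$ is a fixed rational number.

### 5.1 From Expansion to Factor Analysis

**Theorem 7 (Beating $\alpha(\nu)$ solves small-set expansion).** *For every $c<\alpha(\nu)$ and every $\sigma_0$, there is an $\eta>0$ with the following property. $\mathrm{SSE}(\eta)$ reduces in polynomial time to $c$-approximating $G_k$ on instances with $\lambda_{\min}=\nu$ and strength at least $\sigma_0$.*

*Proof Sketch.* Each $u_i$ is a signed sum of $t$ coordinate vectors, indexed by $t$ neighbors of a vertex. The signs make every $k$-dimensional subspace capture the same variance. A nonexpanding set gives a subspace that contains about $L$ of the vectors, so $\Phi\approx\ell L$. If small sets expand, every subspace spreads its variance over many small $z_i$, so $\Phi\approx(1-\nu)L$. See App. A.5.

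### 5.2 From Factor Analysis to Expansion

**Theorem 8 (Solving small-set expansion beats $\alpha(\nu)$).** *Suppose $\mathrm{SSE}(\eta)$ has a polynomial-time algorithm for some $\eta$. Then, for some $c<\alpha(\nu)$ and some $\sigma_0$, a polynomial-time algorithm $c$-approximates $G_k$ on all instances with $\lambda_{\min}\ge\nu$ and strength at least $\sigma_0$.*

*Proof Sketch.* Truncate the spectrum of $R^{1/2}$ near its $k$-th eigenvalue, and use the squared entries as edge weights. If $\Phi\approx\ell L$, this graph has a nonexpanding set of size about $L$. If $\Phi\approx(1-\nu)L$, all sets of that size expand. An expansion algorithm therefore excludes one end of the range of $\Phi$. See App. A.6.

### 5.3 Consequent Approximation Thresholds

**Corollary 9 (The best polynomial-time ratio).** *Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Let $c^*(\nu)$ be the infimum of the ratios achievable in polynomial time on instances with $\lambda_{\min}\ge\nu$. Then*
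$$
\log\frac1\nu<\alpha(\nu)\le c^*(\nu)\le\log\frac1\nu+19.
$$
*On instances of strength at least $\sigma_0$, the corresponding infimum tends to $\alpha(\nu)$ as $\sigma_0\to\infty$. Without a lower bound on $\lambda_{\min}$, no constant ratio is achievable.*

*Proof.* Combine Thm. 4, Cor. 6 and Thm. 7. For the last claim, let $\nu\to0$. $\blacksquare$

**Implications.** Under these assumptions, no efficient method has a better worst-case ratio than PCA in the limit of strong factors. This does not mean that PCA is nearly optimal as a fit. For $\nu=0.01$, the best factor model can gain about $4.65$ times as much. It is hard to tell such instances from those where it gains almost nothing more.

## 6 DISCUSSION AND RELATED WORK

**Are both pivoting and PCA needed?** Yes, even for $k=1$ and $\lambda_{\min}\ge1/2$. Suppose every off-diagonal entry is $-1/(2(p-1))$. Then $P_1\le1/(8(p-1)^2)$, while a pivot gains at least $1/(4(p-1))$. Suppose instead that every off-diagonal entry is $b\in(0,1/2]$. As $p\to\infty$, the ratio of the PCA gain to the pivot gain tends to $b/\varphi(b^2)$, which is unbounded as $b\to0$.

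**What was known about global optimization?** Bertsimas et al. (2017) obtain optimality certificates for other loss functions by branch and bound. Fukasaku et al. (2024) solve the likelihood equations algebraically. Neither gives a polynomial running time. Tunçel et al. (2023) solve exact decomposition in polynomial time at fixed rank, and prove hardness of exact and nearly exact decomposition at unrestricted rank. Their results do not bound the approximation ratio of the likelihood gain.

**Where do the ingredients come from?** Liu and Willsky (2013) greedily select conditioning variables when learning Gaussian models with small feedback vertex sets. Comparing diagonal entries with eigenvalues through convexity goes back to Schur, and Harvey et al. (2026, Thm. 3) apply it to factorized Gaussian approximations. Our Thm. 3 requires a version for nonorthogonal vectors, together with a stability estimate.

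The closest hardness result is that of Hardt and Moitra (2013), who encode edges as vectors to reduce small-set expansion to robust subspace recovery. Barak et al. (2012) relate small-set expansion to fourth moments on eigenspaces. The graph in Thm. 8 is a truncated form of the square-root measurement from quantum information, and one step of its analysis parallels Barnum and Knill (2002).

**Does variational inference face the same logarithm?** Not for a Gaussian target with large gain per factor. Variational inference reverses the KL divergence, and a spectral solution then has an additive error that does not depend on conditioning.

**Theorem 10 (In reverse KL, eigenvectors lose at most one nat per factor).** *Let $\Lambda\succ0$ have unit diagonal, eigenvalues $\mu_1\le\dots\le\mu_p$ and orthonormal eigenvectors $q_j$. Then*
$$
\Sigma=I+\sum_{j\le k}(1/\mu_j-1)_+\,q_jq_j^\top
$$
*is within $k$ nats of minimizing $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Lambda^{-1}))$ over $k$-factor models.*

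*Proof.* See App. A.7.

## 7 CONCLUSION

With an unrestricted number of factors, maximum-likelihood factor analysis is approximable within $\log(1/\nu)+O(1)$. Under the Small-Set Expansion Hypothesis this is optimal up to the additive constant, and PCA attains the optimal ratio in the limit of strong factors.

**Limitations.** (1) The lower bound is conditional. Thm. 8 shows that a hardness assumption on small-set expansion is necessary only for estimating the gain on strong instances. (2) For arbitrary instances, our two bounds differ by an additive constant below 19, which we have not optimized. (3) We approximate the gain, not the residual divergence. (4) Pivoted variables receive zero noise variance. Such models are limits of models with positive noise, but they violate any prescribed positive noise floor.

# Appendix

## A PROOFS OF KEY RESULTS

### A.1 Proof of Lemma 1: The Gain Is Explained Total Correlation

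Given $K$, put $C=S-K$ and $D=\operatorname{diag}C$. Adding an independent $\mathcal N(0,K)$ vector cannot increase KL divergence, so
$$
\Delta(S\|D+K)\le\Delta(C\|D)=\mathrm{TC}(C).
$$
Hence $G_k\ge\mathrm{TC}(S)-\mathrm{TC}(C)$.

Conversely, take $\Sigma=D+VV^\top$. By continuity we may assume $D\succ0$. Let $\pi$ be the joint law of $h\sim\mathcal N(0,I_k)$ and $y\mid h\sim\mathcal N(Vh,D)$. Let $q$ draw $y\sim\mathcal N(0,S)$ and then $h\sim\pi(h\mid y)$. This is a nondegenerate Gaussian law, so $\operatorname{Cov}_q(y\mid h)=S-K$ for an admissible $K$. By the chain rule,
$$
\Delta(S\|\Sigma)=2\,\mathrm{KL}(q\|\pi)\ge2\,\mathbb E_q\,\mathrm{KL}\big(q(y\mid h)\,\|\,\pi(y\mid h)\big)\ge\mathrm{TC}(S-K).
$$
The last step holds because $\pi(y\mid h)$ is a product law, and the closest product law to any distribution is the product of its marginals. This proves the first equality.

For square $X$ and $K=X^\top MX$, the matrix $S-K$ has diagonal entries $1-x_i$ and determinant $\det S\det(I-M)$. The two objectives therefore agree. For other $X$, compress $M$ to the span of the $s_i$. This preserves each $x_i$ and, by interlacing, does not decrease $\det(I-M)$. $\blacksquare$

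We will use the following fact twice.

**Lemma A.1 (Few variables are almost fully explained).** *For feasible $M$, let $J=\{i:x_i>1-\nu/2\}$. Then $|J|\le2k$ and*
$$
\sum_{i\in J}\varphi(x_i)+\log\det(I-M)\le2k\ell .
$$

*Proof.* The matrix $X_J^\top(I-M)X_J$ is positive definite and differs from $S_{JJ}\succeq\nu I$ by rank at most $k$. At least $|J|-k$ of its eigenvalues are therefore at least $\nu$. Its trace is at most $|J|\nu/2$, so $|J|\le2k$. Hadamard's inequality and interlacing give
$$
\prod_{i\in J}(1-x_i)\ge\det\big(X_J^\top(I-M)X_J\big)\ge\det(S_{JJ})\det(I-M)\ge\nu^{2k}\det(I-M).\qquad\blacksquare
$$

### A.2 Proof of Lemma 2: Pivoting Splits the Gain

Write $C/i$ for the Schur complement of $C_{ii}$ in $C$. Then $S/i=ES^{(i)}E$, where $E=\operatorname{diag}\big(\sqrt{1-S_{ij}^2}\big)_{j\ne i}\preceq I$. Taking determinants gives
$$
\mathrm{TC}(S)=H^{(i)}+\mathrm{TC}(S^{(i)}).\tag{2}
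$$

(a) The matrix $(S/i)^{-1}$ is a principal submatrix of $S^{-1}$. Hence $S/i\succeq\lambda_{\min}(S)I$, and $S^{(i)}\succeq\lambda_{\min}(S)E^{-2}\succeq\lambda_{\min}(S)I$.

(b) Given a model $\Sigma'$, draw $y_i\sim\mathcal N(0,1)$ and then $y_{-i}\sim\mathcal N(S_{-i,i}\,y_i,\ E\Sigma'E)$. The covariance $\Sigma$ of $y$ is an $(m+1)$-factor model. The marginal of $y_i$ and the conditional mean agree with those of $\mathcal N(0,S)$. The chain rule therefore gives $\Delta(S\|\Sigma)=\Delta(S^{(i)}\|\Sigma')$. Now apply (2).

(c) Let $C=S-K$ with $K$ admissible. The matrix $C^{-1}-S^{-1}$ is positive semidefinite of rank at most $k$. The same holds for its principal submatrix $(C/i)^{-1}-(S/i)^{-1}$, and hence for $S/i-C/i$. Applying (2) to the correlation matrix of $C$ shows that $\mathrm{TC}(C/i)\le\mathrm{TC}(C)$. By Lemma 1 and scale invariance,
$$
G_k(S^{(i)})\ge\mathrm{TC}(S/i)-\mathrm{TC}(C/i)\ge\mathrm{TC}(S)-\mathrm{TC}(C)-H^{(i)}.
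$$
Take the supremum over $K$. $\blacksquare$

### A.3 Proof of Thm. 3: Row Norms and Leading Eigenvalues Bound the Gain

Take $X=S^{1/2}$, $B=S-I$ and $r=r(S)$. Fix a feasible $M$, and let $\omega$ be the norm of its off-diagonal part. Write $\mathbb E_i$ for expectation under the spectral measure of $S$ at the coordinate vector $e_i$. Then $\mathbb E_i\lambda=1$ and $\mathbb E_i\lambda^2\le1+r$.

Steps 1–3 prove the following claim for any positive definite correlation matrix:
$$
\max_ix_i\le1-\tau\quad\Longrightarrow\quad F(M)\le\Big(6+\log\frac1\tau\Big)kr+9P_k(S).\tag{3}
$$

**Step 1: comparing moments.** The Gram matrix of the matrices $s_is_i^\top$ is $S\circ S$. It is nonnegative with row sums at most $1+r$, so its operator norm is at most $1+r$. Thus $\sum_i(s_i^\top Ns_i)^2\le(1+r)\|N\|^2$ for every symmetric $N$.

For $n\ge2$, Jensen's inequality gives $x_i^{n/2}\le s_i^\top M^{n/2}s_i$, since $\|s_i\|=1$. Hence
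$$
\sum_ix_i^n\le(1+r)\operatorname{tr}M^n\qquad(n\ge2).\tag{4}
$$
In particular, $\|x\|^2\le(1+r)k$.

**Step 2: the slack at $n=2$.** Put
$$
\theta=\operatorname{tr}M^2-\frac{\|x\|^2}{1+r},\qquad w=\frac{x}{1+r},\qquad Y=\operatorname{diag}(w).
$$
Then
$$
\|M-XYX\|^2=\operatorname{tr}M^2-2w^\top x+w^\top(S\circ S)w\le\theta.
$$
Hölder's inequality gives $1=\mathbb E_i\lambda\le(\mathbb E_i\sqrt\lambda)^{2/3}(\mathbb E_i\lambda^2)^{1/3}$. Therefore $X_{ii}^2\ge1/(1+r)\ge1-r$. Since $w\ge0$ and $\|w\|^2\le k$,
$$
\|XYX-Y\|^2=w^\top(S\circ S)w-2w^\top(X\circ X)w+\|w\|^2\le3r\|w\|^2\le3kr.
$$
As $Y$ is diagonal, $\omega^2\le\|M-Y\|^2\le2\theta+6kr$.

Now expand $F(M)$ in powers. The first-order term is $\sum_ix_i-\operatorname{tr}M=\operatorname{tr}(BM)$. Applying (4) to the other terms gives
$$
F(M)\le\operatorname{tr}(BM)-\frac\theta2+\frac r{1+r}\sum_i\sum_{n\ge2}\frac{x_i^n}{n}.
$$
The inner sum is at most $x_i^2(\tfrac12+\varphi(x_i))\le x_i^2(\tfrac12+\log\frac1\tau)$. Consequently,
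$$
F(M)\le\operatorname{tr}(BM)-\frac{\omega^2}4+\Big(2+\log\frac1\tau\Big)kr.\tag{5}
$$

**Step 3: the first-order term.** Let $\mathcal I$ index the $k$ largest diagonal entries of $M$, or all entries if there are fewer than $k$. Form $M'$ by zeroing the rows and columns in $\mathcal I$. The matrix $B$ has zero diagonal, and its entries in those rows and columns have squared sum at most $2kr$. Therefore
$$
\operatorname{tr}(B(M-M'))\le\sqrt{2kr}\;\omega\le4kr+\omega^2/8.
$$

The matrix $M$ has rank at most $k$ and approximates $\operatorname{diag}M$ with error $\omega$. The Eckart–Young theorem gives $\sum_{i\notin\mathcal I}M_{ii}^2\le\omega^2$, so $\|M'\|^2\le2\omega^2$.

The matrix $M'$ has rank at most $k$ and eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots\ge0$. By von Neumann's trace inequality,
$$
\operatorname{tr}(BM')\le\sum_{j\le k}(\lambda_j-1)_+\,\mu_j.
$$
For $b\ge1$ and $0\le u<1$, the inequality $\log(b(1-u))\le b(1-u)-1$ gives
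$$
(b-1)u\le\psi(b)+\varphi(u)-u\le\psi(b)+\frac{u^2}{2(1-u)}.
$$
Taking $u=\mu_j/9$ yields $(b-1)\mu_j\le9\psi(b)+\mu_j^2/16$. Hence $\operatorname{tr}(BM')\le9P_k+\omega^2/8$, and
$$
\operatorname{tr}(BM)\le4kr+9P_k+\omega^2/4.
$$
Together with (5), this proves (3).

**Step 4: removing the condition on $x$.** Let $K=XMX$, and take $J$ from Lemma A.1. Put $\tilde S=S+\frac\nu2I_J$, where $I_J$ is the coordinate projection onto $J$. Adding independent noise to coordinates cannot increase total correlation, so $\mathrm{TC}(\tilde S-K)\le\mathrm{TC}(S-K)$.

We also have $0\le(S^{-1})_{ii}-1=\mathbb E_i[(\lambda-1)^2/\lambda]\le r/\nu$. By Hadamard's inequality,
$$
\begin{aligned}
\mathrm{TC}(S)-\mathrm{TC}(\tilde S)&=\log\det\Big(I+\frac\nu2(S^{-1})_{JJ}\Big)-|J|\log\Big(1+\frac\nu2\Big)\\
&\le\frac\nu2\sum_{i\in J}\big((S^{-1})_{ii}-1\big)\le kr.
\end{aligned}
$$
Let $E=(\operatorname{diag}\tilde S)^{-1/2}\preceq I$, $S'=E\tilde SE=I+EBE$ and $K'=EKE$. The last two bounds give
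$$
F(M)\le kr+\mathrm{TC}(S')-\mathrm{TC}(S'-K').
$$
For $i\in J$ we have $K'_{ii}\le1/(1+\nu/2)\le1-\nu/3$. For $i\notin J$ we have $K'_{ii}\le1-\nu/2$.

Clearly $r(S')\le r$. By Ostrowski's theorem, each ordered eigenvalue of $EBE$ is the corresponding eigenvalue of $B$ times a number in $(0,1]$. Hence $P_k(S')\le P_k(S)$. Applying (3) to $S'$ with $\tau=\nu/3$ gives
$$
F(M)\le(7+\log3+\ell)\,kr+9P_k(S).
$$
Take the supremum over $M$. $\blacksquare$

### A.4 Proof of Thm. 5: Strong Factors Reduce to a Subspace Problem

Apply Lemma 1 with $s_i=(\sqrt{1-\nu}\,u_i,\ \sqrt\nu\,e_i)$.

**Lower bound.** The objective defining $\Phi$ is convex. It is therefore maximized at an extreme point of $\mathcal F$, which is a projection $\Pi$ of rank at most $k$. Take $M=(1-k/L)\Pi\oplus0$. Since $f'\le1/\nu$ on $[0,1]$ and $\sum_iu_i^\top\Pi u_i\le L$,
$$
F(M)\ge\Phi-\frac k\nu-k\log\frac Lk\ge\Phi-\frac2\nu\sqrt{kL}.
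$$

**Upper bound.** Write a feasible $M$ as $ZZ^\top$, where $Z$ has $k$ columns and row blocks $Z_1,Z_2$. Put $b_i=\|Z_1^\top u_i\|$ and $c_i=\|Z_2^\top e_i\|$. Then $Z_1Z_1^\top\in\mathcal F$, $\sum_ib_i^2\le L$ and $\sum_ic_i^2\le k$. The triangle inequality gives
$$
x_i\le(1-\nu)b_i^2+b_ic_i+\nu c_i^2.
$$
The function $\varphi$ is increasing and $(2/\nu)$-Lipschitz on $[0,1-\nu/2]$. For $i$ outside the set $J$ of Lemma A.1, it follows that
$$
\varphi(x_i)\le f(b_i^2)+\frac2\nu b_ic_i+2c_i^2 .
$$
Sum these bounds, and use Lemma A.1 for the remaining terms of $F$:
$$
F(M)\le\Phi+\frac2\nu\sqrt{kL}+2k(1+\ell)\le\Phi+\frac4\nu\sqrt{kL}.
$$
The last step uses $1+\ell\le1/\nu$ and $k\le L$. $\blacksquare$

### A.5 Proof of Thm. 7: Beating $\alpha(\nu)$ Solves Small-Set Expansion

Let $t\geq 2$ be a large constant integer, and put $\eta=1/t^2$. Take an instance of $\mathrm{SSE}(\eta)$. We may assume $s\ge2$, since the case $s=1$ can be decided directly.

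**Construction.** Choose a vertex $v$, a sequence $v_1,\dots,v_t$ of entries of its adjacency list, and signs $\xi\in\{\pm1\}^t$. For each of the $p=n(2d)^t$ choices, form the unit vector
$$
u=\frac1{\sqrt t}\sum_{l=1}^t\xi_l\,e_{(v_l,l)}\in\mathbb R^{nt}.
$$
Let $R$ be the Gram matrix of these vectors. Set $S=\nu I+(1-\nu)R$ and $k=st$. The matrix $S$ is rational and has polynomial size.

Under a uniformly random choice, each $v_l$ is uniform, so $\mathbb E\,uu^\top=I/(nt)$. Thus $R$ has rank $nt<p$, and all its nonzero eigenvalues equal $(2d)^t/t$. It follows that
$$
\lambda_{\min}(S)=\nu,\qquad L=\frac{ps}{n},\qquad\sigma\ge(1-\nu)\frac{2^t}{t}.
$$

**Yes case.** Let $M$ project onto the coordinates $T\times\{1,\dots,t\}$. By a union bound, all of $v,v_1,\dots,v_t$ lie in $T$ with probability at least $(1-t\eta)s/n$. Each such vector has $z=1$. Therefore
$$
\Phi\ge(1-1/t)\,\ell L.
$$

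**No case.** We first show that $W(U,U)\le6\eta s$ whenever $|U|\le2s$. If $|U|\le s$, enlarge $U$ to size $s$. Otherwise, a random $s$-subset of $U$ contains any given pair of its vertices with probability at least $\frac{s(s-1)}{2s(2s-1)}\ge\frac16$. Averaging proves the claim.

The polytope $\mathcal P=\{m\in[0,1]^n:\sum_vm_v\le s\}$ is mapped into itself by $W$. Its vertices are indicators of sets of size at most $s$. By bilinearity, every $m\in\mathcal P$ satisfies
$$
\|Wm\|^2=(Wm)^\top Wm\le\max_{|T|,|T'|\le s}W(T,T')\le6\eta s.\tag{6}
$$

Fix $M\in\mathcal F$. Let $m_v$ be the average over $l$ of the diagonal entries of $M$ at $(v,l)$, so that $m\in\mathcal P$. Let $N$ be the principal submatrix of $M$ on the coordinates $(v_l,l)$, $l=1,\dots,t$. Then $z=\xi^\top N\xi/t$. Since $0\preceq N\preceq I$,
$$
t^2\,\mathbb E_\xi z^2=(\operatorname{tr}N)^2+2\sum_{l\ne l'}N_{ll'}^2\le\operatorname{tr}N+3\sum_{l\ne l'}N_{ll}N_{l'l'}.
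$$
The $v_l$ are independent given $v$. Taking expectations and using (6),
$$
\mathbb E z^2\le\frac{s}{nt}+\frac3n\|Wm\|^2\le\frac sn\Big(\frac1t+18\eta\Big).
$$
Thus $\sum_iz_i^2\le19L/t$, and (1) gives
$$
\Phi\le(1-\nu+19\ell/t)L.
$$

**The gap.** By Thm. 5, $G_k/L\ge\ell-o(1)$ in the Yes case and $G_k/L\le1-\nu+o(1)$ in the No case. The error terms tend to zero as $t\to\infty$, uniformly over graphs. For large $t$ the ratio of these bounds exceeds $c$, so a $c$-approximation separates the two cases. $\blacksquare$

### A.6 Proof of Thm. 8: Solving Small-Set Expansion Beats $\alpha(\nu)$

Recall that $a=(1-\nu)^2/2$. Choose rational $\beta,\delta\in(0,1/2]$, in that order, so that
$$
32\sqrt\beta\le\frac\eta2,\qquad\frac8\beta\sqrt{\frac\delta a}\le\frac\eta2.
$$
Put $\varepsilon=\beta\delta$. We take $\sigma_0\ge2/\varepsilon$, so that $L\ge2/\varepsilon$. Call an instance *high* if $\Phi\ge(\ell-a\varepsilon)L$, and *low* if $\Phi\le(1-\nu+a\varepsilon)L$. We map high instances to Yes instances and low instances to No instances.

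**Construction.** In this proof, $X=R^{1/2}$ and $u_i=Xe_i$. Let $\rho_1\ge\dots\ge\rho_p$ be the eigenvalues of $R$, and put $\rho=\rho_k$. Compute an integer $s\le p$ with $L\le s\le L+2$.

Let $Q_+$ be the spectral projection of $R$ onto eigenvalues above $(1+\delta)\rho$. Let $Q_0$ be the spectral projection onto $[(1-\delta)\rho,(1+\delta)\rho]$. Put $k_+=\operatorname{rank}Q_+<k$ and $k_-=\operatorname{rank}(Q_++Q_0)\ge k$. Define
$$
Q=\begin{cases}Q_+&\text{if }(k-k_+)\rho\le\beta s\quad\text{(first case)},\\ Q_++Q_0&\text{otherwise (second case)},\end{cases}
\qquad W_0=(QX)\circ(QX).
$$
The matrix $W_0$ is symmetric and nonnegative, with row sums $(QR)_{ii}\le1$. If $\Pi$ is the coordinate projection onto a set $T$, then
$$
W_0(T,T)=\|\Pi QX\Pi\|^2=\sum_{i\in T}u_i^\top Q\Pi Q\,u_i.\tag{7}
$$

**High instances.** Let $M$ attain $\Phi$. By (1) and $\ell\ge a$,
$$
a\varepsilon L\ge\ell\Big(L-\sum_iz_i\Big)+a\sum_iz_i(1-z_i)\ge a(L-\|z\|^2).
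$$
Thus $\sum_iz_i\ge\|z\|^2\ge(1-\varepsilon)L$.

We first show that $M$ captures little variance outside the range of $Q$. Let $m_j$ be the diagonal entries of $M$ in an eigenbasis of $R$. They lie in $[0,1]$ and sum to at most $k$. Hence
$$
\begin{aligned}
\varepsilon L\ge L-\sum_j\rho_jm_j&\ge\sum_{j\le k}(\rho_j-\rho)(1-m_j)+\sum_{j>k}(\rho-\rho_j)m_j\\
&\ge\delta\rho\Big[\sum_{j\le k_+}(1-m_j)+\sum_{j>k_-}m_j\Big].
\end{aligned}
$$
So $\rho$ times the bracket is at most $\beta s$. In the second case this gives $\sum_{j>k_-}\rho_jm_j\le\beta s$. In the first case,
$$
\sum_{j>k_+}\rho_jm_j\le2\rho\Big[k-k_++\sum_{j\le k_+}(1-m_j)\Big]\le4\beta s.
$$
In both cases, using $M^2\preceq M$,
$$
\|(I-Q)XM\|^2\le\operatorname{tr}(R(I-Q)M)\le4\beta s.\tag{8}
$$

Let $T$ index the $s$ largest $z_i$. Since $z\in[0,1]^p$ and $\sum_iz_i\le s$, we have $\sum_{i\in T}z_i\ge\|z\|^2$. The matrix $N=X\Pi-MX$ therefore satisfies
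$$
\|N\|^2\le L-2(1-\varepsilon)L+s\le3\varepsilon s\le3\beta s.
$$
Put $Y=\Pi-M$. Then $XY+YX=N+N^\top$, and
$$
\|XY+YX\|^2=2\|XY\|^2+2\|X^{1/2}YX^{1/2}\|^2.
$$
Hence $\|XY\|=\|YX\|\le\sqrt2\,\|N\|$. Now use the identity
$$
\Pi QX\Pi=X\Pi-(I-\Pi)(N-YX)-\Pi(I-Q)(XM+XY).
$$
Since $\|X\Pi\|=\sqrt s$, the bound (8) gives
$$
\|\Pi QX\Pi\|\ge\sqrt s-(1+2\sqrt2)\sqrt{3\beta s}-2\sqrt{\beta s}\ge(1-16\sqrt\beta)\sqrt s.
$$
By (7), $W_0(T,T)\ge(1-\eta/2)s$.

**Low instances.** Fix any $T$ of size $s$. We construct $M\in\mathcal F$ with
$$
M\succeq\frac\beta4\,Q\Pi Q,\qquad\operatorname{tr}(RM)\ge(1-2\delta)L.\tag{9}
$$
In the first case, take a projection onto $k$ leading eigenvectors of $R$.

In the second case, $\rho>0$ and $Q_0\preceq2R/\rho$. The matrix $M_0=\frac\beta2Q_0\Pi Q_0\preceq Q_0$ therefore has trace at most $\beta s/\rho<k-k_+$. Also $\operatorname{tr}Q_0\ge k-k_+$. Choose $M_1$ on the segment from $M_0$ to $Q_0$ with trace $k-k_+$, and put $M=Q_++M_1\in\mathcal F$.

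The first part of (9) follows from $Q\Pi Q\preceq2Q_++2Q_0\Pi Q_0$. The second follows from
$$
\operatorname{tr}(RM)\ge\sum_{j\le k_+}\rho_j+(1-\delta)\rho(k-k_+)\ge L-2\delta\rho k\ge(1-2\delta)L.
$$

Because the instance is low, (1) and (9) give $a\|z\|^2\le(a\varepsilon+2\delta)L\le4\delta s$. By (7), (9) and Cauchy–Schwarz,
$$
W_0(T,T)\le\frac4\beta\sqrt s\,\|z\|\le\frac8\beta\sqrt{\frac\delta a}\;s\le\frac{\eta s}2.
$$

**Making the graph regular.** The comparisons that define $Q$ involve rational multiples of roots of the characteristic polynomial of $R$. They can be decided in polynomial time by root isolation. Distinct roots are separated by $2^{-\mathrm{poly}}$, so $W_0$ can be computed to any inverse-polynomial accuracy in polynomial time.

Put $d_0=\lceil4p/\eta\rceil$. Compute a symmetric nonnegative matrix $W_1$ whose entries are multiples of $1/d_0$ and satisfy $W_0-2/d_0\le W_1\le W_0$ entrywise. This lowers the weight inside any set of size $s$ by at most $\eta s/2$.

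Add $\lceil2p/\eta\rceil$ isolated vertices. Let $\kappa_v$ be one minus the row sum at vertex $v$, and set
$$
W=W_1+\frac{\kappa\kappa^\top}{\sum_v\kappa_v}.
$$
This raises the weight inside any set of size $s$ by at most $\eta s/2$. The matrix $W$ is symmetric and stochastic, and its entries have a common denominator of polynomial magnitude. It is therefore the walk matrix of a regular multigraph of polynomial size.

High instances now give Yes instances. Low instances give No instances, since the original vertices in any set of size $s$ lie in a set of $s$ original vertices.

**The estimate.** Run the algorithm for $\mathrm{SSE}(\eta)$ on $(W,s)$. If it answers Yes, the instance is not low, so $\Phi/L\in[1-\nu+a\varepsilon,\ \ell]$. If it answers No, the instance is not high, so $\Phi/L\in[1-\nu,\ \ell-a\varepsilon]$. In both intervals, the ratio of the endpoints is a constant below $\alpha(\nu)$.

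By Thm. 5, widening the interval by $4/(\nu\sqrt{\sigma_0})$ on each side gives an interval containing $G_k/L$. For large $\sigma_0$, the ratio of its endpoints is still a constant below $\alpha(\nu)$. Output a sufficiently accurate rational lower bound on $L$ times its left endpoint. $\blacksquare$

### A.7 Proof of Thm. 10: Eigenvectors Lose at Most One Nat per Factor

Twice the reduction in KL divergence relative to $\Sigma=I$ is
$$
\Gamma(\Sigma)=p+\log\det\Sigma-\operatorname{tr}(\Lambda\Sigma).
$$
The stated model attains $\Gamma_0=\sum_{j\le k}\psi(\min\{\mu_j,1\})$.

By continuity, it suffices to compare with $\Sigma=D^{1/2}(I+UU^\top)D^{1/2}$, where $D\succ0$ is diagonal and $U$ has $k$ columns. Let $d_1\le\dots\le d_p$ be the entries of $D$. Let $\tilde\mu_1\le\dots\le\tilde\mu_p$ be the eigenvalues of $D^{1/2}\Lambda D^{1/2}$, and let $w_1\ge\dots\ge w_k$ be those of $U^\top U$. Let $m$ count the indices $j\le k$ with $\tilde\mu_j<1$. By von Neumann's trace inequality,
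$$
\Gamma(\Sigma)\le-\sum_i\psi(d_i)+\sum_{j\le k}\big[\log(1+w_j)-w_j\tilde\mu_j\big]\le-\sum_i\psi(d_i)+\sum_{j\le m}\log\frac1{\tilde\mu_j}.
$$
Horn's product inequality gives $\prod_{j\le m}\tilde\mu_j\ge\prod_{j\le m}\mu_jd_j$. Moreover, $\psi\ge0$, $\log(1/d)-\psi(d)=1-d\le1$, and $\log(1/\mu)\le\psi(\min\{\mu,1\})+1$. Hence $\Gamma(\Sigma)\le\Gamma_0+2k$. $\blacksquare$
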